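\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ppn}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\bemph}[1]{\textbf{\textup{#1}}}
\newcommand{\f}{\frac}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\ZZ}{\mathfrak{Z}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\eone}{\ee_{\mathrm{1RSB}}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Mean-field RSB in random MAX-NAE-SAT]{Mean-field replica symmetry breaking in random MAX-NAE-SAT\\ above the Gardner scale}
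\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bartha, Sun, and Zhang showed that the one-step replica symmetry breaking (1RSB) formula for the ground state energy of random regular $k$-\textsc{nae-sat} fails when the clause density $\alpha$ passes a Gardner threshold of order $4^k/k^3$. They gave no estimate of the failure. The known comparisons with the mean-field spin glass apply only at densities that are larger by a factor exponential in $k$.

We determine the ground state energy between these two regimes. For large $k$ and all $\alpha\ge C4^k/k^3$, it exceeds the 1RSB value by $\Delta_k\sqrt\alpha$, up to a relative error $O((4^k/k^3\alpha)^{1/6}+k^{-1/2})$. Here $\Delta_k\asymp k^{5/2}4^{-k}$ is the difference between the 1RSB value and the Parisi value of the mean-field model. Thus, for large $k$, the gap reaches its mean-field value as soon as $\alpha$ is large compared with the Gardner threshold. The proof is a cavity computation in which the structure inside a valley of the landscape is never identified. Instead we show that all sufficiently large densities act in nearly the same way on every narrow valley that is stationary under local modifications.
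\end{abstract}

\maketitle

\section{Introduction}

In \bemph{random regular $k$-\textsc{nae-sat}}, each of $N$ boolean variables takes part in $d$ clauses of length $k$, so the clause density is $\alpha=d/k$. For large $k$ the instance stops being satisfiable at $\alpha\approx2^{k-1}\ln2$ \cite{DSS}. Above this density the basic quantity is the \bemph{ground state energy}, the least number of violated clauses divided by $N$. We write $\ee_\star(\alpha)$ for its limit.

There are two descriptions of $\ee_\star$, at opposite ends of the unsatisfiable regime. For moderate $\alpha$ the cavity method predicts an explicit \bemph{1RSB} value $\eone$. This is expected to be correct up to a \bemph{Gardner threshold} $\alpha_{\mathrm{Ga}}$ \cite{MRT,KPW}, named after the analogous transition of the $p$-spin glass \cite{Gar} (see \cite{Zhou} for a recent proof of the latter). Bartha, Sun, and Zhang \cite{BSZ} showed that $\alpha_{\mathrm{Ga}}\asymp4^k/k^3$, and that $\ee_\star>\eone$ from there up to $\alpha=4^k/k$. At the other end, as $\alpha\to\infty$ with $k$ fixed, models of this kind converge to a \bemph{mean-field} spin glass \cite{Sen,Pan18,JMSS}. Its ground state is given by the Parisi formula \cite{AC}, and no finite number of steps of symmetry breaking attains it \cite{ACZ}. As discussed in \cite{BSZ}, this comparison needs $\alpha$ of order roughly $64^k$ or more.

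Little is known in between, and \cite[\S1.3]{BSZ} poses this regime as an open problem. The two-sided bounds of Achlioptas, Naor, and Peres \cite{ANP} have relative accuracy about $k2^{-k/2}$, which is too coarse to see symmetry breaking. The recently proved M\'ezard--Parisi formulas for diluted models \cite{OAI,Pan26a,Pan26b} express such limits as infima over hierarchies of arbitrary depth, and leave the infimum to be evaluated. Our main result covers all densities above a constant multiple of the Gardner threshold:

\begin{thm}\label{t:main}
There are absolute constants $k_0,C_0$ such that for all $k\ge k_0$ and all $\alpha=d/k\ge C_04^k/k^3$,
\[
\ee_\star(\alpha)-\eone(\alpha)=\Delta_k\sqrt\alpha\,\bigg\{1+O\bigg(\Big(\f{4^k}{k^3\alpha}\Big)^{1/6}+\f1{k^{1/2}}\bigg)\bigg\}\,,
\qquad \Delta_k\asymp\f{k^{5/2}}{4^k}\,.
\]
Here $\Delta_k$ is the gap between the 1RSB and Parisi values of the mean-field model, defined in \eqref{e:Delta}. All implied constants are absolute.
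\end{thm}

So 1RSB fails at every such density, and the size of the failure is that of the mean-field model once $k$ and $\alpha/\alpha_{\mathrm{Ga}}$ are large. The gap is predicted to vanish below $\alpha_{\mathrm{Ga}}$, so the scale $4^k/k^3$ should be optimal. We do not treat the window $\alpha\asymp\alpha_{\mathrm{Ga}}$ itself. The theorem concerns the energy, and does not say how many steps of symmetry breaking the sparse model has.

We also obtain the correction to the first moment lower bound $\ee_{\mathrm{lbd}}$ of \cite{ANP} (recalled in \S\ref{ss:values}).

\begin{cor}\label{c:first}
In the setting of Theorem~\ref{t:main},
$\ee_\star-\ee_{\mathrm{lbd}}=\{1+O(1/k)\}\,2^{-k}\sqrt\alpha/(\sqrt{2\pi k}\,\ln2)$.
\end{cor}

\noindent Relative to the advantage $\alpha2^{1-k}-\ee_\star$ over a random assignment, this correction has order $2^{-k/2}k^{-1/2}$. For $C_04^k/k^3\le\alpha\ll4^k/k$ it is therefore much larger than the order $d^{-1/2}$ conjectured in \cite[\S1.2]{BSZ}.

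\begin{dfn}[the model]
Give each of $N$ variables $d$ half-edges, and each of $M\le Nd/k$ clauses $k$ slots. Choose a uniformly random injection from slots to half-edges, and give each slot an independent uniform sign. We call this instance $\GG(N,M)$, and call its unused half-edges \bemph{vacant}. An assignment $\sigma\in\{\pm1\}^N$ violates a clause if the $k$ signed values in its slots are all equal, and $\HH(\sigma)$ is the number of violated clauses. The regular model is the case $M=N\alpha$. For it we put $Z_N(\beta)=\sum_\sigma e^{-\beta\HH(\sigma)}$ and
\[
\mathsf f(\beta)=\lim_{N\to\infty}\f{\E\ln Z_N(\beta)}N\,,\qquad
\ee_\star=\lim_{N\to\infty}\f{\E\min_\sigma\HH(\sigma)}N\,.
\]
Lemma~\ref{l:interp} includes a proof that these limits exist.
\end{dfn}

\subsection{Explicit 1RSB and mean-field values}\label{ss:values}
Throughout we write
\[
p=2^{1-k},\qquad\lambda=dp,\qquad\vartheta=\Big(\f{k^3\alpha}{4^k}\Big)^{1/2},\qquad y_0=\Big(\f{2\ln2}{\alpha p}\Big)^{1/2},\qquad\eta=1-e^{-y}.
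\]
Call $y$ \bemph{admissible} if $|y/y_0-1|\le k^{-2}$. Take $d$ independent symbols, each equal to $+$ or to $-$ with probability $p(1-x)^{k-1}$ apiece and blank otherwise. Let $\ell_\pm$ count the symbols $\pm$, and put
\[
\FF_x(y)=\ln\E e^{-y\min\{\ell_+,\ell_-\}}-\alpha(k-1)\ln\big(1-p\eta(1-x)^k\big)\,.
\]
With $y$ ranging over admissible values, define
\[
\eone=-\min_{y}\min_{0\le x\le k^{-2}}\f{\FF_x(y)}y\,,\qquad\ee_\circ=-\min_y\f{\FF_0(y)}y\,.
\]
For $\alpha\le4^k/k$ this is the 1RSB value of \cite[\S1.6]{BSZ}: the minimizing $x$ is the survey propagation fixed point (see \eqref{e:dx}), and the optimal $y$ found there is admissible. The first moment bound is $\ee_{\mathrm{lbd}}=-\min_{y>0}\FF^{\mathrm{RS}}(y)/y$, where $\FF^{\mathrm{RS}}(y)=\ln2+\alpha\ln(1-p\eta)$.

Write $R(\sigma,\sigma')=N^{-1}\sum_v\sigma_v\sigma'_v$ for the overlap. The mean-field model is the centered Gaussian process on $\{\pm1\}^N$ with covariance $N\xi(R)$, where
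\[
\xi(r)=p\,(\cc(r)-p)\,,\qquad\cc(r)=\Big(\f{1+r}2\Big)^k+\Big(\f{1-r}2\Big)^k.
\]
For a nondecreasing step function $\gamma\ge0$ on $[0,1)$, let $\Psi$ solve $\partial_t\Psi=-\f12\xi''(\partial_x^2\Psi+\gamma(\partial_x\Psi)^2)$ with $\Psi(1,x)=|x|$. Put $\mathsf P(\gamma)=\Psi(0,0)-\f12\int_0^1t\xi''(t)\gamma(t)\,dt$. By \cite{AC}, the expected maximum of the process divided by $N$ tends to $\inf_\gamma\mathsf P(\gamma)$. Constant functions $\gamma\equiv a$ are the 1RSB trials. We define
\begin{equation}\label{e:Delta}
\Delta_k=\min_a\mathsf P(a)-\inf_\gamma\mathsf P(\gamma)\,,
\end{equation}
where $a$ ranges over the constants for which $a/\sqrt\alpha$ is admissible. This range does not depend on $\alpha$.

\subsection{The scale of the gap}
The following heuristic is not used in the proofs. Near-optimal assignments fall into nearly orthogonal \bemph{valleys}. Inside a valley, the local field of a variable takes each integer value near zero with probability $x\asymp2^{-k/2}\lambda^{-1/2}$. If two assignments of the valley differ in a fraction $u$ of the variables, their local fields differ by about $\sqrt{\lambda ku}$. Self-consistency requires $u\approx x\sqrt{\lambda ku}$, which gives $u\asymp k2^{-k}$ and $\sqrt{\lambda ku}\asymp\vartheta$. For $\vartheta\gg1$ the fields therefore move over many integers, and their discreteness should not matter. The energy at stake is $u\vartheta=k^{5/2}4^{-k}\sqrt\alpha$.

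Near the Gardner scale this is far smaller than the non-Gaussian corrections to $\eone$ itself. We therefore have to compare gaps rather than energies.

\subsection{Comparison of two densities}
Put $\Delta(d)=(\ee_\star-\ee_\circ)/\sqrt\alpha$ and $\kappa_k=k^{5/2}4^{-k}$. Theorem~\ref{t:main} follows from the next two statements.

\begin{ppn}[proved in Section~\ref{s:values}]\label{p:mf}
For $k\ge k_0$ we have $\lim_{d\to\infty}\Delta(d)=\Delta_k\ge c\kappa_k$.
\end{ppn}

\begin{ppn}[proved in Section~\ref{s:cavity}]\label{p:compare}
Let $k\ge k_0$, and let $d,d'$ be two degrees whose densities are at least $C_04^k/k^3$. Put $\tau=\min\{\vartheta,\vartheta'\}^{-1/3}+k^{-1/2}$. Then
\[
0\le\Delta(d)\le C\kappa_k\,,\qquad\Delta(d)\le\Delta(d')+C\tau\kappa_k\,.
\]
\end{ppn}

To prove Proposition~\ref{p:compare} we run the Aizenman--Sims--Starr scheme \cite{ASS} at degree $d$, on Monasson's cloned partition function $\sum_BZ_B^m$ \cite{Mon}. The sum is over valleys $B$, which come from a first moment overlap gap as in \cite{AR}. When many valleys contribute, the cavity increment is an average of increments in single valleys. The main step is to bound the increment in a valley about which nothing is known except that it is narrow.

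A fixed point argument, similar in spirit to Strassen's spectral theorem \cite{Str}, lets us assume that the valley is stationary under any finite list of local modifications. This is a form of stochastic stability \cite{AiC}. For a stationary valley, the increment differs from its 1RSB value by an expression involving only the distance between two replicas. We bound this expression, and show that it is nearly the same at degrees $d$ and $d'$. At degree $d'$, the interpolation method \cite{FL,PT,BGT,CP} bounds the increment from below by the true free energy.

\subsection*{Organization of paper}
Section~\ref{s:values} contains the explicit estimates, and deduces Theorem~\ref{t:main} from Proposition~\ref{p:compare}. Section~\ref{s:stationary} treats a single valley. Section~\ref{s:cavity} returns to the random instance. The letters $C,c$ denote positive absolute constants, and $\epsilon_k$ denotes any quantity bounded in absolute value by $e^{-ck}$. We always assume that $k$ and $\vartheta$ are large. The symbol $o(1)$ refers to the number of variables tending to infinity with all else fixed.

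\section{The 1RSB value and the mean-field limit}\label{s:values}

\subsection{Standard estimates}
We use three standard facts. First, let $h$ be a sum of i.i.d.\ symmetric $\{0,\pm1\}$-valued variables, each nonzero with probability at most $1/2$, with total variance $v$. Then
\begin{equation}\label{e:llt}
\P(h=i)\le Cv^{-1/2}\,,\qquad\big|\P(h=i)-(2\pi v)^{-1/2}e^{-i^2/2v}\big|\le C/v\,.
\end{equation}
Second, let $Y$ be a function of independent variables. Suppose that for each variable $a$ there is $Y^{-a}$, not depending on $a$, with $|Y-Y^{-a}|\le y$ and $\E_a(Y-Y^{-a})^2\le v_a$ always. Bernstein's bound for the Doob martingale gives
\begin{equation}\label{e:bern}
\ln\E e^{t(Y-\E Y)}\le Ct^2\sum_av_a\qquad(|t|\le1/y)\,.
\end{equation}
Third, let $\mathsf N(\sigma,\sigma')$ be the number of clauses of $\GG(N,M)$ on whose variables $\sigma\sigma'$ is constant. By Azuma's inequality for switchings and a union bound, with probability $1-e^{-\Omega(N)}$,
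\begin{equation}\label{e:disc}
|\mathsf N(\sigma,\sigma')-M\cc(R(\sigma,\sigma'))|\le CN\sqrt d\qquad\text{for all }\sigma,\sigma'.
\end{equation}

\subsection{Estimates on the 1RSB functional}
Put $m_0=k^{3/2}2^{-k/2}$ and $\ve=k^{5/2}2^{-3k/2}$. For admissible $y$,
\begin{equation}\label{e:scales}
\lambda y^2=2k\ln2\,\{1+O(k^{-2})\}\,,\qquad y\asymp m_0/\vartheta\,,\qquad y\sqrt\alpha=2^{k/2}\sqrt{\ln2}\,\{1+O(k^{-2})\}\,.
\end{equation}
For $0<m\le1$ and $\beta=y/m$, and with $x=0$ in the law of $\ell_\pm$, define
\[
\Phi(y,m)=\ln\E\big(e^{-\beta\ell_+}+e^{-\beta\ell_-}\big)^m-\alpha(k-1)\ln(1-p\eta)\,,\qquad
\varpi=1-\f{p(1-e^{-y/2})^2}{1-p\eta}\,.
\]
By \eqref{e:scales}, $\varpi^d=2^{-k/2}\{1+O(1/k)\}$.

\begin{lem}\label{l:onersb}
For admissible $y$ and $y\le m\le1$ we have
\begin{enumerate}[(a)]
\item $\FF_0(y)=\FF^{\mathrm{RS}}(y)-\{1+O(1/k)\}\,2^{-k/2}(2\pi k\ln2)^{-1/2}$;
\item $0\le\Phi(y,m)-\FF_0(y)\le C(m/m_0)^2\ve$;
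\item $0\le\eone-\ee_\circ\le Ck2^{-k}=C\kappa_k\sqrt\alpha/\vartheta$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\E e^{-y\ell_\pm}=(1-p\eta)^d$ and $\E e^{-y(\ell_++\ell_-)/2}=\varpi^d(1-p\eta)^d$. Under the law tilted by $e^{-y(\ell_++\ell_-)/2}$, the difference $h=\ell_+-\ell_-$ satisfies \eqref{e:llt} with $v=2\lambda\{1+O(y)\}$. For (a), write
\[
e^{-y\min\{\ell_+,\ell_-\}}=e^{-y\ell_+}+e^{-y\ell_-}-e^{-y(\ell_++\ell_-)/2}e^{-y|h|/2}.
\]
The tilted mean of $e^{-y|h|/2}$ is $\{1+O(1/k)\}\,4/(y\sqrt{4\pi\lambda})$, and (a) follows.

For (b), the difference between $(e^{-\beta\ell_+}+e^{-\beta\ell_-})^m$ and $e^{-y\min\{\ell_+,\ell_-\}}$ is at most $me^{-y(\ell_++\ell_-)/2}e^{-\beta|h|/2}$. Its relative contribution is at most $Cm\varpi^d/(\beta\sqrt\lambda)\le C(m/m_0)^2\ve$.

For (c), let $p_x=p(1-x)^{k-1}$. Let $\tilde x$ be the probability of $\ell_+=\ell_-$ for $d-1$ symbols, under the tilt $e^{-y\min\{\ell_+,\ell_-\}}$. One more symbol raises the minimum exactly when it falls on the strictly smaller side. Hence
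\begin{equation}\label{e:dx}
\partial_x\FF_x(y)=\lambda(k-1)\eta(1-x)^{k-2}\bigg\{\f{1-\tilde x}{1-p_x\eta(1-\tilde x)}-\f{1-x}{1-p_x\eta(1-x)}\bigg\}\ge-C\lambda ky\,(\tilde x-x)_+\,.
\end{equation}
For $x\le k^{-2}$ the same tilting gives $\tilde x\le C2^{-k/2}\lambda^{-1/2}$. Integrating gives $\FF_x\ge\FF_0-Cky2^{-k}$.
\end{proof}

\subsection{The mean-field limit}

\begin{proof}[Proof of Proposition~\ref{p:mf}]
\emph{The limit.} This part follows the method of \cite{Sen,Pan18}; its constants may depend on $k$. Given the hypergraph, $\HH-pM$ is a sum of $M$ independent bounded centered processes. Lindeberg replacement in the free energy at inverse temperature $\alpha^{-1/3}$ turns it into a Gaussian process, and changes the expected minimum by $O(N\alpha^{1/3})$. The covariance is $p(\mathsf N-pM)$, which by \eqref{e:disc} is within $O(N\sqrt d)$ of $M\xi(R)$. The error bound in the Sudakov--Fernique inequality \cite{Cha} now gives
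\[
\ee_\star=\alpha p-\sqrt\alpha\,\inf_\gamma\mathsf P(\gamma)+O(\alpha^{1/3})\,.
\]
Next, $(\ell_++\ell_--2\lambda)/(2\sqrt\alpha)$ and $(\ell_+-\ell_-)/(2\sqrt\alpha)$ converge, with exponential moments, to independent Gaussians. Their variances are $k(p/2-p^2)$ and $kp/2=\xi'(1)$. Since $\xi(1)=p(1-p)$, we get for $y=a/\sqrt\alpha$, uniformly over admissible $y$,
\[
\f{\FF_0(y)/y+\alpha p}{\sqrt\alpha}\longrightarrow\f1a\ln\E e^{a\sqrt{\xi'(1)}\,|g|}-\f a2\{\xi'(1)-\xi(1)\}=\mathsf P(a)\,,
\]
where $g$ is a standard Gaussian. Thus $\Delta(d)\to\Delta_k$.

\smallskip\noindent\emph{The lower bound.} As in \cite{ACZ}, we add a step near $1$. Let $a$ be the minimizer in \eqref{e:Delta}. Let $\gamma=a$ on $[0,q)$ and $\gamma=a'\ge a$ on $[q,1)$, where $1-q\le k2^{-k}$. Put $v=\xi'(1)-\xi'(q)\asymp k^22^{-k}(1-q)$. Then
\[
\Psi(q,x)=\f1{a'}\ln\E e^{a'|x+\sqrt v\,g|}\le|x|+\f{a'v}2+\f1{a'}\ln\big(1+e^{-2a'|x|}\big)\,.
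\]
For $\xi'(q)\le s^2\le\xi'(1)$ we have $e^{-a^2s^2/2}/s\asymp k^{-1/2}$. We also have
\[
\E e^{as|g|}=2e^{a^2s^2/2}\,\P(g\le as)\,,\qquad
\int e^{a|x|}\big\{(1+e^{-2a'|x|})^{a/a'}-1\big\}\,dx\le\f{2a}{(a')^2}\,.
\]
The derivative of $a^{-1}\ln\P(g\le as)$ with respect to $s^2$ is of order $k^{-1/2}$ in this range. Therefore
\[
\mathsf P(\gamma)-\mathsf P(a)\le-\f{cv}{\sqrt k}+\f C{\sqrt k\,(a')^2}+\f{a'-a}2\int_q^1(1-t)\xi''(t)\,dt\,.
\]
Take $a'=K/\sqrt v$ with $K$ a large constant, and then $1-q=c'k2^{-k}$ with $c'$ a small constant. The last term is at most $K(1-q)\sqrt v$, and each of the last two terms is at most a quarter of $cv/\sqrt k$. Since $v\asymp k^34^{-k}$, this gives $\Delta_k\ge c\kappa_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main} and Corollary~\ref{c:first}]
Apply Proposition~\ref{p:compare} to $(d,d')$ and to $(d',d)$, and let $d'\to\infty$. With Proposition~\ref{p:mf} this gives $\Delta_k\asymp\kappa_k$ and $|\Delta(d)-\Delta_k|\le C(\vartheta^{-1/3}+k^{-1/2})\kappa_k$. Lemma~\ref{l:onersb}(c) lets us replace $\ee_\circ$ by $\eone$. The corollary follows from Lemma~\ref{l:onersb}(a) and \eqref{e:scales}, since the minimizer of $\FF^{\mathrm{RS}}(y)/y$ is $y_0(1+\epsilon_k)$.
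\end{proof}

\section{Stationary valleys}\label{s:stationary}

\subsection{Gadgets and interpolation}
A \bemph{state} is a probability measure $G$ on $\{\pm1\}^L$, for some $L\ge1$. We call the $L$ coordinates \bemph{terminals}. A \bemph{gadget} is a random function $w$ on $\{\pm1\}^L$, bounded above and below by positive constants not depending on $L$. Given $m\in(0,1]$, it acts on bounded functions of states by
\[
Kf(G)=\E\big[G(w)^mf(G^w)\big]\,,\qquad G^w=wG/G(w)\,.
\]
These operators are positive and commute with each other. We write $\E^*$ for expectation reweighted by $G(w)^m$. We write $\av\cdot$ for the average over independent replicas from the current Gibbs measure, including any spins belonging to the gadget.

Let $\beta=y/m$. The \bemph{clause} gadget $\sC$ is $w=e^{-\beta\psi}$, where $\psi$ indicates violation of a clause on $k$ independent uniform terminals with uniform signs. An \bemph{arm} consists of $k-1$ such signed terminals, and $\psi^\pm(\sigma)$ indicates that its signed values all equal $\pm1$. A \bemph{dummy arm} is a pair of constants $(\psi^+,\psi^-)$, equal to $(1,0)$ or $(0,1)$ with probability $p$ each, and to $(0,0)$ otherwise. The \bemph{site} $\sS_{j,i}$ has one new spin, $j$ arms, and $i$ dummy arms:
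\[
w=w^++w^-\,,\qquad w^\pm=\exp\Big(-\beta\sum_{\text{arms}}\psi^\pm\Big)\,,\qquad Z_\pm=G(w^\pm)\,.
\]
Thus $\sS_j\equiv\sS_{j,0}$ adds a variable lying in $j$ clauses.

Put $b=1-e^{-\beta}$. Adding a clause that is violated with Gibbs probability $\rho$ multiplies $G(w)^m$ by $1-\omega(\rho)$, where
\begin{equation}\label{e:omega}
\omega(\rho)=1-(1-b\rho)^m=\sum_{l\ge1}\omega_l\rho^l\,,\qquad0\le\omega_l\le mb^l\,,\qquad\sum_l\omega_l=\eta\,.
\end{equation}
Given replicas $\sigma^1,\dots,\sigma^l$, the \bemph{pattern} of a variable $v$ is $(\sigma^1_v\sigma^i_v)_{i\le l}$. Over the random signs, all $l$ replicas violate a clause with probability $p$ if its variables have a common pattern, and with probability zero otherwise.

\begin{lem}\label{l:interp}
Fix $d$ and $\beta$. Uniformly over states $G$ and $m\in(0,1]$,
\begin{equation}\label{e:interp}
\ln K_{\sS_d}^n1(G)\ge\ln K_{\sC}^{\lfloor n\alpha(k-1)\rfloor}1(G)+m\,\E\ln Z_n(\beta)-m\,o(n)\,.
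\end{equation}
The limits $\mathsf f(\beta)$ and $\ee_\star$ exist, $m\mathsf f(\beta)\le\Phi(m\beta,m)$, and $\ee_\star\ge\ee_\circ$.
\end{lem}

\begin{proof}
Fix $\nu>0$ and take $n$ new variables with $d$ half-edges each. Add, uniformly at random, $M_1$ clauses on $k$ vacant half-edges, $M_2$ clauses made of one vacant half-edge and an arm, and $M_3$ copies of $\sC$. Let $w$ be the resulting weight, summed over the new spins. One more clause of type $i$ changes $\ln\E G(w)^m$ by $\ln(1-X_i)$, say.

Let $q_{\mathfrak p}$ and $\hat q_{\mathfrak p}$ be the fractions of terminals and of vacant half-edges with pattern $\mathfrak p$. While at least $\nu n$ half-edges are vacant, \eqref{e:omega} gives, up to errors $O_\nu(m/n)$,
\[
(X_1,X_2,X_3)=p\sum_l\omega_l\sum_{\mathfrak p}\E^*\big\langle\big(\hat q_{\mathfrak p}^{\,k},\ \hat q_{\mathfrak p}q_{\mathfrak p}^{k-1},\ q_{\mathfrak p}^k\big)\big\rangle\,.
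\]
By H\"older's inequality $X_2\le X_1^{1/k}X_3^{1-1/k}$, and by the arithmetic--geometric mean inequality this is at most $1-(1-X_1)^{1/k}(1-X_3)^{1-1/k}$. So
\[
\ln(1-X_1)+(k-1)\ln(1-X_3)\le k\ln(1-X_2)+O_\nu(m/n)\,.
\]
Now take $M_1,M_2,M_3$ to be independent Poisson variables with means $tM$, $k(1-t)M$, $(k-1)tM$, where $M=(1-\nu)n\alpha$. Running short of vacancies is exponentially unlikely. Hence the Poisson average of $\ln\E G(w)^m$ has $t$-derivative at most $O_\nu(m)$. Each clause changes this quantity by at most $m\beta$. Comparing $t=0$ with $t=1$, using $\ln\E Z_n^m\ge m\E\ln Z_n$, and letting $\nu\downarrow0$ proves \eqref{e:interp}.

Let $A_N$ be the expected log-partition function of $\GG(N,\lfloor(1-\nu)\alpha N\rfloor)$. Delete $n$ variables and their clauses from the instance of size $N+n$, where $N\gg n$. From what remains, the instances of sizes $N+n$ and $N$ are obtained by adding $n$ sites or $n\alpha(k-1)$ clauses on random vacant half-edges, up to $O_d(\nu n+\sqrt n)$ clauses in expectation. Divide \eqref{e:interp} by $m$, let $m\downarrow0$, and apply it to the Gibbs measure on these half-edges. This gives $A_{N+n}-A_N\ge\E\ln Z_n-O_{d,\beta}(\nu n)-o(n)$. Letting $N\to\infty$, $n\to\infty$, and $\nu\downarrow0$ shows that $\mathsf f(\beta)$ exists. Then $\ee_\star=-\lim_{\beta\to\infty}\mathsf f(\beta)/\beta$ exists too.

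Taking $G$ to be a point mass in \eqref{e:interp} gives $m\mathsf f\le\Phi$. Letting $m\downarrow0$ with $y$ fixed gives $\ee_\star\ge\ee_\circ$.
\end{proof}

\subsection{Reduction to stationary means}
Let $u(\sigma,\sigma')$ be the fraction of terminals on which $\sigma$ and $\sigma'$ differ, and put $\delta=k^{-20}$. A \bemph{valley} is a state together with a \bemph{center} $\sigma^\circ$, such that $u(\sigma,\sigma^\circ)\le\delta$ on its support. Gadgets map valleys to valleys, keeping the center. From now on the law of a gadget may depend on the center, and its total mass may be any positive constant.

A \bemph{mean} is a positive linear functional $\mu$ on the bounded functions of valleys, with $\mu1=1$. It is \bemph{stationary} for a finite list of gadgets if $\mu K=r\mu$ for each operator $K$ in the list. We write $r(\cdot)$ for these eigenvalues.

\begin{lem}\label{l:catalyst}
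Fix a finite list of gadgets. Let $A$ and $B$ be positive multiples of products of their operators, and suppose that $r(A)>r(B)$ for every stationary mean. Then there is a nonzero polynomial $Q$ with nonnegative coefficients such that $f=Q(A,B)1$ satisfies $Af\ge Bf$ at every valley.
\end{lem}

\begin{proof}
Let $\mathscr C$ be the convex cone generated by the functions $K_{i_1}\cdots K_{i_n}1$, $n\ge0$. Suppose that no $f\in\mathscr C$ has $\inf(Af-Bf)>0$. By the Hahn--Banach theorem, the set of means with $\mu(Af-Bf)\le0$ for all $f\in\mathscr C$ is nonempty. It is convex and weak$^*$ compact. By commutativity it is preserved by each of the continuous maps $\mu\mapsto\mu K_i/\mu(K_i1)$.

The Schauder--Tychonoff theorem gives a member with $\mu K_1=r_1\mu$. The members with this eigenvalue again form a compact convex set preserved by all the maps. Repeating the argument for $K_2,K_3,\dots$ gives a stationary mean with $r(A)\le r(B)$, a contradiction.

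So $Af\ge(1+\epsilon)Bf$ for some $\epsilon>0$ and some $f$ bounded above and below by positive constants. Iterating gives $A^n1\ge B^n1$ for large $n$. Take $Q=\sum_{i<n}A^iB^{n-1-i}$.
\end{proof}

For the rest of this section fix $d,d',\tau$ as in Proposition~\ref{p:compare}. Fix $m$ with $|m/(\tau m_0)-1|\le k^{-2}$, and admissible values $y$ for $d$ and $y'$ for $d'$. Put $\beta=y/m$ and $\beta'=y'/m$. Primes always refer to $d'$, and every estimate holds for both degrees. Define
\[
\chi=\f{m2^{-k/2}}{\sqrt{8\pi k\ln2}}\,,\qquad\Lambda=\f{k^2\ln2}{2m}\,.
\]
From \eqref{e:scales},
\begin{equation}\label{e:standing}
\beta\le C\tau^2\,,\qquad k^{-1}\le\tau^2\,,\qquad\beta^2\lambda k\asymp\f1{\tau\chi}\,,\qquad\Lambda\chi^2\asymp\tau\ve\,,\qquad\f{\varpi^d}{\beta\sqrt{4\pi\lambda}}=\chi\{1+O(1/k)\}\,.
\end{equation}

\subsection{Tilted arms}
Given a valley, put $\zeta^\pm=\beta(\psi^\pm-\psi^\pm(\sigma^\circ))$ for each arm. Let $\P_{1/2}$ and $\P_1$ be the laws of an arm tilted by $e^{-y(\psi^++\psi^-)(\sigma^\circ)/2}$ and by $e^{-y\psi^+(\sigma^\circ)}$, respectively. Dummy arms are tilted in the same way. Both densities are $1+O(y)$.

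A \bemph{block} of size $(j,j')$ consists of $j$ independent arms from $\P_{1/2}$ and $j'$ from $\P'_{1/2}$, the latter acting with $\beta'$. For a collection of arms, define
\[
A^\pm=\ln G\big(e^{-\sum\zeta^\pm}\big)\,,\qquad\bar A=\f{A^++A^-}2\,,\qquad G^\pm\propto e^{-\sum\zeta^\pm}G\,,\qquad\dd=(G^+\otimes G^-)(u)\,.
\]
The law of a block is symmetric under exchanging $+$ and $-$. For the site $\sS_{j,i}$ and any function $F$ of its arms,
\begin{equation}\label{e:tilt}
\E Z_+^m=(1-p\eta)^{j+i}\,\E_1e^{mA^+}\,,\qquad
\E\big[(Z_+Z_-)^{m/2}F\big]=\varpi^{j+i}(1-p\eta)^{j+i}\,\E_{1/2}\big[e^{m\bar A}F\big]\,.
\end{equation}

\begin{lem}\label{l:arms}
The following hold for every valley $G$.
\begin{enumerate}[(a)]
\item For one arm, $\Theta^\pm=G(e^{-\zeta^\pm})^m=1+O(y)$. Under any law of density $1+O(y)$,
\[
\E|\Theta^\pm-1|\le Cypk\delta\,,\qquad|\E\Theta^\pm-1|\le Cpk\big(m\beta^2\av u+y^2\delta\big)\,.
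\]
Changing the laws of $O(d)$ arms within this class changes $\E e^{mA^\pm}$ by a factor $1+O(k^2\delta)$.
\item For a block with $j\le4d$ and $j'\le4d'$, we have $\P(m|A^\pm-\E A^\pm|>t)\le2\exp(-ck^{18}\min\{t,t^2\})$.
\item For a site with $j+i\le d$, we have $\E(Z_+Z_-)^{m/2}\le C\varpi^{j+i}\,\E Z_+^m$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $|\Theta^\pm-1|\le Cy\,G(|\psi^\pm-\psi^\pm(\sigma^\circ)|)$, and the last factor has mean at most $Cpk\delta$. So changing the law of the arm changes $\E\Theta^\pm$ by $O(y^2pk\delta)$. Doing this for one arm at a time gives the last claim of (a).

Let $u_l$ be the fraction of terminals on which $l$ replicas are not unanimous, so $\av{u_l}\le(l-1)\av u$. By \eqref{e:omega},
\[
(1-p\eta)\,\E_1\Theta^+=1-p\sum_l\omega_l\av{(1-u_l)^{k-1}}\,,
\]
which completes (a). Part (b) follows from \eqref{e:bern}: the increments of $mA^\pm$ are $O(y+y')$, and their second moments sum to at most $Ck^2\delta$. Part (c) follows from \eqref{e:tilt}, part (a), and $2e^{m\bar A}\le e^{mA^+}+e^{mA^-}$.
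\end{proof}

By (b), the event $m|A^\pm-\E A^\pm|>k^{-3}$ contributes at most $e^{-k^3}e^{m\E A^+}$ to each expectation in which it appears below. Off this event, $e^{mA^+}$, $e^{mA^-}$, and $e^{m\E A^+}$ agree up to factors $1+O(k^{-3})$.

\subsection{Sum rule}
Our list of gadgets consists of $\sC$, the sites $\sS_{j,i}$ with $j+i\le d$, and the single-arm weights $e^{-\zeta^+}$ under $\P_{1/2}$ and under $\P_1$. It also contains the primed versions of these, and the probes defined in Lemma~\ref{l:self}. Let $\mu$ be stationary for this list, and define
\[
\mathcal P=\ln r(\sS_d)-\alpha(k-1)\ln r(\sC)\,,\qquad U^2=\mu\av{u^2}\,,\qquad\Phi=\Phi(y,m)\,.
\]
From now on $\E^*$ includes the average $\mu$, and is normalized by the eigenvalue. Let $\iota$ indicate that two replicas disagree at the new spin of a site. Let $I_j=\E^*\av{\iota u}$ for the site $\sS_{j,d-1-j}$, and let $I$ be the average of $I_j$ over $0\le j<d$.

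\begin{lem}\label{l:sum}
We have $\mathcal P-\Phi=\Lambda\{U^2-2I+O(\tau^2)(U^2+I)\}+O(\tau\ve)$.
\end{lem}

\begin{proof}
Adding an arm or a dummy arm to $\sS_{j,d-1-j}$ multiplies its eigenvalue by $1-X_j$ or $1-X_j^\circ$, say. Write $r(\sC)=1-X$. Since $\Phi=\ln r(\sS_{0,d})-\alpha(k-1)\ln(1-p\eta)$,
\[
\mathcal P-\Phi=\sum_{j<d}\ln\f{1-X_j}{1-X_j^\circ}-\alpha(k-1)\ln\f{1-X}{1-p\eta}\,.
\]
Let $\iota_l$ indicate that $l$ replicas are not unanimous at the new spin. Separating the constant pattern from the others gives
\begin{gather*}
X_j=p\sum_l\omega_l\,\E^*\av{(1-\iota_l)(1-u_l)^{k-1}+O(\iota_lu_l)}\,,\qquad X_j^\circ=p\sum_l\omega_l\,\E^*\av{1-\iota_l}\,,\\
X=p\sum_l\omega_l\,\mu\av{(1-u_l)^k+O(u_l^2)}\,.
\end{gather*}
In particular,
\begin{equation}\label{e:Xbounds}
|X_j-X_j^\circ|+|X-p\eta|\le Cpm\beta^2kU\,,\qquad|X_j^\circ-p\eta|\le Cpm\beta^2\,\E^*\av\iota\,.
\end{equation}
Linearizing the logarithms at $p\eta$ therefore costs at most $C\Lambda pm\beta^2U\le C\tau^2\Lambda U^2+C\tau\ve$.

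By stationarity, any function of $u_l$ has the same average under $\E^*$ as under $\mu$. So the linearized expression is $\alpha p/(1-p\eta)$ times $\sum_l\omega_l$ of the average over $j$ of
\[
\E^*\Big\langle k(1-\iota_l)\{1-(1-u_l)^{k-1}\}-(k-1)\{1-(1-u_l)^k\}+O(k)(u_l^2+\iota_lu_l)\Big\rangle\,.
\]
The terms linear in $u_l$ alone cancel. The bracket vanishes for $l=1$. For $l=2$ it equals $\binom k2(u^2-2\iota u)+O(k)(u^2+\iota u)$, since $u\le2\delta$. For every $l$ it is $O(k^2)(u_l^2+\iota_lu_l)$.

Now $\av{u_l^2}\le l^2\av{u^2}$. Also $\av{\iota_lu_l}\le Cl^2\av{\iota u}$, because $(G^\pm\otimes G^\pm)(u)\le2\dd$ by the triangle inequality. Hence the terms with $l\ge3$ give a relative error $O(\beta)$. Finally, $\omega_2=m(1-m)b^2/2$, so $\alpha p\binom k2\omega_2/(1-p\eta)=\Lambda\{1+O(\tau^2)\}$.
\end{proof}

\subsection{Sites with a small local field}
For a block, let $z$ be the sum over its arms of $(\psi^+-\psi^-)(\sigma^\circ)/\sqrt{2\lambda}$, with $\lambda'$ in place of $\lambda$ for primed arms. For a block of size $(j,j')$ and $0\le t<1$, define
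\[
\phi(j,j')=\mu\,\E\big[e^{m\bar A}\dd\big]\,,\qquad F_t(j,j')=\mu\,\E\big[e^{m\bar A}\dd\,g_t(z)\big]\,,\qquad g_t(z)=\f{e^{-z^2/2(1-t)}}{\sqrt{1-t}}\,.
\]
Let $\phi_*$ be the maximum of $\phi(j,j')$ over $j\le2d$ and $j'\le2d'$. Call $\mu$ \bemph{narrow} if $U^2\le C_1\chi\delta$, where $C_1$ is a large absolute constant. For narrow $\mu$, Lemma~\ref{l:arms}(a) shows that the single-arm eigenvalues satisfy
\begin{equation}\label{e:r}
d\,|\ln r|\le Ck^2(U/m+\delta)\le k^{-8}\,.
\end{equation}
In particular, every block then has $\mu\E e^{m\bar A}\le\mu\E e^{mA^+}\le\exp\{k^{-8}(j/d+j'/d')\}$.

\begin{lem}\label{l:soft}
We always have $I\le C\chi\delta$. If $\mu$ is narrow, then $I\le C\chi\phi_*$ and
\[
I=\chi\int_0^{1-\tau^2}F_t(\lfloor td\rfloor,0)\,dt+O\big(\tau\chi\phi_*+e^{-k^2}\big)\,.
\]
\end{lem}

\begin{proof}
Let $j=\lfloor td\rfloor$, and consider $\sS_{j,d-1-j}$. The new spin equals $\pm$ with probability $P_\pm=Z_\pm/(Z_++Z_-)$, and then the terminals have law $G^\pm$. Hence
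\begin{equation}\label{e:iota}
G(w)^m\av\iota=2(Z_+Z_-)^{m/2}(P_+P_-)^{1-m/2}\,,\qquad\av{\iota u}=\av\iota\,\dd\,.
\end{equation}
Apply \eqref{e:tilt}. The real arms now form a block, and
\[
P_+P_-=\{2\cosh(\theta/2)\}^{-2}\,,\qquad\theta=A^+-A^--\beta\sqrt{2\lambda}\,z-\beta h\,.
\]
Here $h$ comes from the dummy arms and is independent of the block. By \eqref{e:llt}, the average of $(P_+P_-)^{1-m/2}$ over $h$ is at most $C/(\beta\sqrt{(1-t)\lambda})$. Since $G(w)^m\ge Z_+^m$, Lemma~\ref{l:arms}(a) and \eqref{e:standing} give $\E^*\av\iota\le C\chi(1-t)^{-1/2}$. As $\dd\le2\delta$, the first claim follows.

Let $\mu$ be narrow. The quantity $G(w)^m$ lies between $Z_+^m+Z_-^m-(Z_+Z_-)^{m/2}$ and $Z_+^m+Z_-^m$. So \eqref{e:tilt}, \eqref{e:r}, and Lemma~\ref{l:arms}(c) show that the eigenvalue of the site is $2(1-p\eta)^{d-1}\{1+O(k^{-8})\}$. This gives $I_j\le C\chi(1-t)^{-1/2}\phi_*$. That proves the second claim, and bounds the contribution of $t>1-\tau^2$.

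For $t\le1-\tau^2$, the variance of $h$ is $2(1-t)\lambda\{1+O(y)\}$. Suppose $m|A^+-A^-|\le2k^{-3}$, so that $(A^+-A^-)/(\beta\sqrt\lambda)=O(k^{-3})$. Since $\int\{2\cosh(\theta/2)\}^{-2}d\theta=1$, the second estimate in \eqref{e:llt} gives
\[
\E_h(P_+P_-)^{1-m/2}=\f{g_t(z)+O(\tau^2)(1-t)^{-1/2}}{\beta\sqrt{4\pi\lambda}}\,.
\]
Use Lemma~\ref{l:arms}(b) on the complementary event, and integrate over $t$.
\end{proof}

The next lemma bounds the distance $\dd$ produced by a whole block in terms of the distance between two replicas.

\begin{lem}\label{l:self}
If $\mu$ is narrow, then $\phi_*^2\le CU^2\{1+(\phi_*/\tau\chi)^{1/2}\}$. Consequently, for every $\epsilon>0$,
\[
\Lambda\chi\phi_*\le\epsilon\Lambda U^2+C_\epsilon\ve\,.
\]
\end{lem}

\begin{proof}
Fix $j\le2d$ and $j'\le2d'$, and put $\phi=\phi(j,j')$. The \bemph{probe} of this size is the gadget with one new spin and weight
\[
w=\sum_\pm\exp\Big(-\sum\zeta^\pm\pm h/2\Big)\,.
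\]
Its arms form a block, and $h$ is integrated against Lebesgue measure on $[-H,H]$. We fix $H$ so large that $\int_{-H}^HP_+P_-\,dh\ge1/2$ always. Let $r$ be its eigenvalue.

Add $n$ probes, with disagreement indicators $\iota^{(1)},\dots,\iota^{(n)}$. By stationarity, $\E^*\av{u^2}=U^2$, and averages involving one or two probes do not depend on $n$. Apply the Cauchy--Schwarz inequality to $u$ and $n^{-1}\sum_i\iota^{(i)}$, and let $n\to\infty$. This gives
\[
\big(\E^*\av{u\iota^{(1)}}\big)^2\le U^2\,\E^*\av{\iota^{(1)}\iota^{(2)}}\,.
\]
As in \eqref{e:iota}, $\E^*\av{u\iota^{(1)}}\ge\phi/r$.

For two probes with spins $s,s'$, let $A_{ss'}$ and $G_{ss'}$ be the analogues of $A^\pm$ and $G^\pm$. Let $P_{ss'}$ be the Gibbs probabilities of the spins, and $\hat A$ the average of the four $A_{ss'}$. Put
\[
J=A_{++}+A_{--}-A_{+-}-A_{-+}\,.
\]
Then $\av{\iota^{(1)}\iota^{(2)}}=2P_{++}P_{--}+2P_{+-}P_{-+}$, and
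\[
G(w)^mP_{++}P_{--}=e^{m\hat A+mJ/4}(P_{++}P_{--})^{1-m/2}\,,\qquad P_{++}P_{--}=\big(2\cosh x_1+2e^{-J/2}\cosh x_2\big)^{-2}.
\]
Here $x_1,x_2$ are translates of $(h_1\pm h_2)/2$. Since $(P_{++}P_{--})^{1/2}\le\exp(-\max\{|x_1|,|x_2|-J/2\})$, the integral of $(P_{++}P_{--})^{1-m/2}$ over $h_1,h_2$ is at most $C(1+|J|)$. The other product is treated in the same way. The factors $r$ cancel, and Lemma~\ref{l:arms}(b) gives
\begin{equation}\label{e:cs}
\phi^2\le CU^2\,\mu\big[e^{m\E A_{++}}(1+\E|J|)\big]\,.
\end{equation}

Given the second block, $J$ has mean zero by symmetry. One arm of the first block changes $J$ by
\[
\ln\f{1-bG_{++}(\psi^+)}{1-bG_{+-}(\psi^+)}-\ln\f{1-bG_{-+}(\psi^-)}{1-bG_{--}(\psi^-)}\,,
\]
where the states are taken without that arm. Removing one arm changes a state by a bounded density. The probability that $\psi^\pm(\sigma)\ne\psi^\pm(\sigma')$ is at most $Cpk\,u(\sigma,\sigma')$. So the Efron--Stein inequality and \eqref{e:standing} give
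\[
\E J^2\le\f C{\tau\chi}\,\E(G_{++}\otimes G_{+-})(u)\,.
\]
By stationarity under the $+$ side of the first block, and by \eqref{e:r},
\[
\mu\,\E\big[e^{m(A_{++}+A_{+-})/2}(G_{++}\otimes G_{+-})(u)\big]\le2\phi\,,\qquad\mu\,e^{m\E A_{++}}\le2\,.
\]
Insert these bounds in \eqref{e:cs}, using Cauchy--Schwarz and Lemma~\ref{l:arms}(b) once more. This proves the first claim. It implies
\[
\chi\phi_*\le C\chi U+CU^{4/3}(\chi^2/\tau)^{1/3}\le\epsilon U^2+C_\epsilon\chi^2/\tau\,,
\]
and $\Lambda\chi^2/\tau\asymp\ve$.
\end{proof}

\subsection{Exchanging the two degrees}

\begin{lem}\label{l:lindeberg}
If $\mu$ is narrow and $t\le1-\tau^2$, then
\[
\big|F_t(\lfloor td\rfloor,0)-F_t(0,\lfloor td'\rfloor)\big|\le\f{C\tau^2}{\sqrt{1-t}}\Big(\phi_*+\f{U^2}{\tau\chi}\Big)+e^{-k^2}.
\]
\end{lem}

\begin{proof}
Write $g=g_t$. Its first three derivatives are $O(k^2)$, and $\|g'\|_\infty\le Ck$. Fix a block, and let $V$ be the sum of the values of $\av{u^2}$ in $G^+$ and in $G^-$. Add one unprimed arm, which changes $z$ by $\partial z$ and $\dd$ by $\partial\dd$. Let $\Theta=(\Theta^+\Theta^-)^{1/2}$, with $\Theta^\pm$ computed in $G^\pm$. The increment of $e^{m\bar A}\dd\,g(z)$ is $e^{m\bar A}$ times
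\begin{equation}\label{e:incr}
\{\Theta g(z+\partial z)-g(z)\}\,\dd+\Theta g(z+\partial z)\,\partial\dd\,.
\end{equation}
We compute $d$ times its mean. Call a term \emph{small} if it is at most $C\tau^2(1-t)^{-1/2}(\dd+V/\tau\chi)$.

\smallskip\noindent\emph{First term.} The variable $\partial z$ is symmetric and $O(\lambda^{-1/2})$, with variance $\{1+O(y)\}/d$. So $d\,\E\{g(z+\partial z)-g(z)\}=g''(z)/2+\epsilon_k$. By Lemma~\ref{l:arms}(a),
\[
d\,\E|(\Theta-1)\partial z|\le Ck^{3/2}\delta\,,\qquad d\,|\E\Theta-1|\le Cm\beta^2\lambda k\sqrt V+Ck^2\delta\,.
\]
Since $\dd\le2\delta$ and $m^2\beta^2\lambda k\le Ck^2$, we have $m\beta^2\lambda k\sqrt V\,\dd\le k^{-2}\beta^2\lambda kV+Ck^4\delta\,\dd$. Thus the first term of \eqref{e:incr} contributes $g''(z)\dd/2$, up to a small error.

\smallskip\noindent\emph{Second term.} Put $\rho_\pm=G^\pm(\psi^\pm)$. Let $\Gamma_\pm$ be the covariance, under $\sigma\sim G^\pm$, of $\psi^\pm(\sigma)$ and $G^\mp(u(\sigma,\cdot))$. The arm multiplies $G^\pm$ by the density $1-b(\psi^\pm-\rho_\pm)/(1-b\rho_\pm)$. Hence
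\[
\partial\dd=-\sum_\pm\f{b\Gamma_\pm}{1-b\rho_\pm}+O(b^2\rho_+\rho_-)\,.
\]
Let $\E_0$ denote the untilted law of the arm. Writing the covariance with two replicas and using the triangle inequality gives $\E_0|\Gamma_\pm|\le CpkV$. Also $\E_0\Gamma_\pm=0$, because $\E_0\psi^\pm(\sigma)=p$ for every $\sigma$. Finally,
\[
\E_0\rho_+\rho_-=p\,(G^+\otimes G^-)(u^{k-1})\le p(2\delta)^{k-2}\dd\,,
\]
so the term $O(b^2\rho_+\rho_-)$ is small.

Replacing $\Theta g(z+\partial z)$ by $g(z)$, and $\E_{1/2}$ by $\E_0$, costs at most $Cky\cdot\beta\lambda kV=Ckm\,\beta^2\lambda kV$, which is small. In the expansion in $b$, the linear term now vanishes and the cubic remainder is small. Moreover, $\lambda b^2=(2k\ln2/m^2)\{1+O(\tau^2)\}$.

\smallskip\noindent\emph{Conclusion.} Up to a small error, $d$ times the mean of \eqref{e:incr} equals
\[
\f{g''(z)}2\,\dd-\f{2k\ln2}{m^2}\,g(z)\sum_\pm\f{\E_0[\rho_\pm\Gamma_\pm]}p\,.
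\]
This expression does not involve $d$. The same expression is therefore obtained for $d'$ times the mean increment due to a primed arm.

Suppose $j\le2d$ and $j'\le2d'$. Lemma~\ref{l:arms}(b), stationarity, and \eqref{e:r} give $\mu\E[e^{m\bar A}V]\le CU^2+e^{-2k^2}$. Put $\mathcal E=\phi_*+U^2/\tau\chi+e^{-3k^2/2}$, and let $\nabla,\nabla'$ be the difference operators in $j,j'$. We have shown that
\[
|d\,\nabla F_t-d'\,\nabla'F_t|\le C\tau^2(1-t)^{-1/2}\mathcal E\,,\qquad|d\,\nabla F_t|+|d'\,\nabla'F_t|\le Ck^2\mathcal E\,.
\]
For arbitrary $j,j'$, both left sides are at most $4^ke^{j/d+j'/d'}$, by the bound following \eqref{e:r}.

Now let $j,j'$ be independent Poisson variables with means $(t-s)d$ and $sd'$, for $0\le s\le t$. The $s$-derivative of the average of $F_t$ is the average of $d'\nabla'F_t-d\nabla F_t$. Values outside $[0,2d]\times[0,2d']$ contribute at most $e^{-2k^2}$. At $s=0$ and $s=t$, replacing the Poisson variable by the integer part of its mean costs $Ck^2\mathcal E(d^{-1/2}+d'^{-1/2})$. The claim follows.
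\end{proof}

\subsection{The increment in a single valley}
Take $y'$ to be the minimizer in the definition of $\ee_\circ'$. For a large absolute constant $C_2$, put
\begin{equation}\label{e:T}
\mathcal T(y)=\FF_0(y)-\min\big\{C_2\ve,\ y'(\ee_\star'-\ee_\circ')\big\}-C_2\tau\ve\,.
\end{equation}

\begin{ppn}\label{p:valley}
There is a nonzero polynomial $Q$ in $K_\sC$ and $K_{\sS_D}$ $(D\le d)$, with nonnegative coefficients, such that $f=Q1$ has the following property. For all integers $0.9d\le D\le d$ and $\alpha-2k^2\le n\le\alpha$, at every valley,
\[
K_{\sS_D}f\ge\exp\Big\{\mathcal T(y)+(\alpha-n)p\eta-\f{d-D}{k^3}\,\tau\ve\Big\}\,K_\sC^{D-n}f\,.
\]
\end{ppn}

\begin{proof}
Let $\mu$ be stationary. We first show that
\begin{equation}\label{e:key}
\mathcal P\ge\Phi-\min\big\{C\ve,\ \Phi'-m\mathsf f'(\beta')\big\}-C\tau\ve\,.
\end{equation}
The minimum is nonnegative by Lemma~\ref{l:interp}. If $\mu$ is not narrow, then $I\le U^2/4$ by Lemma~\ref{l:soft}, and Lemma~\ref{l:sum} gives \eqref{e:key}.

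If $\mu$ is narrow, Lemmas~\ref{l:sum}--\ref{l:self} give $\mathcal P-\Phi\ge\Lambda U^2/2-C\ve$. So we are done unless $\Lambda U^2\le C\ve$. In that case $\Lambda\chi\phi_*\le C\ve$ as well. Lemmas~\ref{l:soft} and~\ref{l:lindeberg} then give $\Lambda|I-I'|\le C\tau\ve$. Applying Lemma~\ref{l:sum} at both degrees gives $\mathcal P-\Phi\ge\mathcal P'-\Phi'-C\tau\ve$. Applying $\mu$ to the exponential of \eqref{e:interp} at degree $d'$ gives $\mathcal P'\ge m\mathsf f'(\beta')$. This proves \eqref{e:key}.

By Lemma~\ref{l:onersb}(b), $\Phi\ge\FF_0(y)$ and $\Phi'\le-y'\ee_\circ'+C\tau^2\ve$. Also $m\mathsf f'(\beta')\ge-y'\ee_\star'$. So $\mathcal P\ge\mathcal T(y)+\tau\ve$ if $C_2$ is large.

For $j\ge0.9d$, the site $\sS_j$ has $\E^*\av\iota\le C\varpi^j\le\delta$, by \eqref{e:iota} and Lemma~\ref{l:arms}(c). As in \eqref{e:Xbounds}, both $r(\sS_{j+1})/r(\sS_j)$ and $r(\sC)$ equal $1-p\eta+O(pyk\delta)$. Since $pyk\delta\le k^{-10}\tau\ve$,
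\[
\ln r(\sS_D)-(D-n)\ln r(\sC)\ge\mathcal P+(\alpha-n)p\eta-C(d-D+k^2)k^{-10}\tau\ve\,.
\]
Lemma~\ref{l:catalyst} now gives a polynomial for each pair $(D,n)$. The operators commute, so the product of these polynomials works for all pairs.
\end{proof}

\section{Valleys of the random instance}\label{s:cavity}

We keep a few half-edges vacant, to serve as terminals. Let $\nu=k^3/d$ and $M_N=\lfloor(1-\nu)\alpha N\rfloor$, and consider instances $\GG(N,M)$ with $M=M_N+O(1)$. An event is \bemph{overwhelming} if it has probability $1-e^{-\Omega(N)}$. Fix $\beta=y_0/(\tau m_0)$ and $\varsigma=k^{-43}$. We let
\[
y=\upsilon y_0\,,\qquad m=y/\beta\,,\qquad1-\varsigma/4\le\upsilon\le1+\varsigma\,.
\]
These parameters satisfy the assumptions of Section~\ref{s:stationary}.

\subsection{Moment estimates}
Define the level of an assignment by $\sX(\sigma)=y_0(pM-\HH(\sigma))/(2N\ln2)$, so that $e^{y(pM-\HH)}=4^{\upsilon N\sX}$. Let $n_v$ be the number of vacant half-edges at $v$, and $\bar n$ its average over $v$.

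\begin{lem}\label{l:moments}
The following events are overwhelming.
\begin{enumerate}[(a)]
\item $\sum_\sigma4^{aN\sX(\sigma)}\le2^{N(1+a^2+\epsilon_k)}$ for $a=1-\varsigma/2$ and for $a=1$. In particular, $\max\sX\le1+\epsilon_k$.
\item No two assignments of level at least $1-\varsigma$ have $k^{-2}\le|R|\le1-k^{-42}$.
\item For $a=1-\varsigma/4$, some set $\mathcal S$ with pairwise overlaps below $1/2$ has $\sum_{\mathcal S}4^{\upsilon N\sX}\ge2^{N(1-a^2+2a\upsilon-\epsilon_k)}$.
\item $N^{-1}\sum_v(n_v/\bar n-1)^2\le2k^{-3}$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (d) follows from Azuma's inequality. Condition on a hypergraph satisfying \eqref{e:disc}, so that only the signs are random. Then $\HH(\sigma)$ is binomial with parameters $M,p$. For $0\le a\le2$ it follows that $\E4^{aN\sX}=2^{N(a^2+\epsilon_k)}$ and $\P(\sX\ge a)=2^{-N(a^2+\epsilon_k)}$. This gives (a).

A direct computation for each clause gives, for every $y>0$,
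\[
\E e^{-y(\HH(\sigma)+\HH(\sigma'))}\le(1-p\eta)^{2M}\exp\Big\{\f{p\eta^2}{(1-p\eta)^2}\big(\mathsf N(\sigma,\sigma')-pM\big)\Big\}\,.
\]
Take $y=ay_0/(1+\cc(r))$ in Chernoff's bound. The expected number of pairs with overlap $r$ and both levels at least $a$ is then at most
\[
2^{N(1-a^2-\mathsf J_a(r)+\epsilon_k)}\,,\qquad\mathsf J_a(r)=a^2\,\f{1-\cc(r)}{1+\cc(r)}-\mathsf h(t)\,,\qquad t=\f{1-|r|}2\,,
\]
where $\mathsf h$ is the binary entropy in bits.

Let $1-\varsigma\le a\le1$. For $t\le1/4$ we have $1-\cc\ge c\min\{kt,1\}$. Once $kt$ exceeds a large constant, we also have $a^2(1-\cc)/(1+\cc)\ge0.9>\mathsf h(1/4)$. Hence $\mathsf J_a\ge-\epsilon_k$ for all $t\le1/4$, and $\mathsf J_a\ge c\min\{kt,1\}$ for $k^{-43}\le t\le1/4$. For $t\ge1/4$ we have $\cc=\epsilon_k$, so $\mathsf J_a\ge r^2/2-(1-a^2)-\epsilon_k$. This gives (b).

Now let $a=1-\varsigma/4$. Let $Y$ count the assignments of level at least $a$, and let $Y_2$ count the ordered pairs of them with overlap at least $1/2$. The bounds above give
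\[
\E Y=2^{N(1-a^2+\epsilon_k)}\,,\qquad\E Y^2\le2^{N\epsilon_k}(\E Y)^2\,,\qquad\E Y_2\le2^{N\epsilon_k}\E Y\,.
\]
By the Paley--Zygmund and Markov inequalities, $Y^2/Y_2\ge2^{N(1-a^2-\epsilon_k)}$ with probability at least $2^{-N\epsilon_k}$. By Tur\'an's theorem, the event in (c) has at least this probability.

To make it overwhelming, let $\mathfrak Y$ be the maximum of $\sum_{\mathcal S}e^{-y\HH}$ over sets $\mathcal S$ with pairwise overlaps below $1/2$. Adding a clause lowers $\ln\mathfrak Y$ by an amount in $[0,y]$. By Jensen's inequality for the previously optimal set, the mean of this amount is at most $yp$. So \eqref{e:bern} applies with $\sum v_a\le My^2p\le CN$. It gives $\P(|\ln\mathfrak Y-\E\ln\mathfrak Y|>sN)\le2e^{-cs^2N}$ for $s\le1$, and (c) follows.
\end{proof}

\subsection{The cloned partition function}
Let $Z(\sigma)$ be the sum of $e^{-\beta\HH(\sigma')}$ over all $\sigma'$ with $R(\sigma,\sigma')\ge1/2$, and let $Z$ be the sum over all $\sigma'$. Define
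\[
\ZZ=\sum_\sigma e^{-\beta\HH(\sigma)}Z(\sigma)^{m-1}\,,\qquad\text{so that}\qquad Z^m\le\ZZ\le\sum_\sigma e^{-y\HH(\sigma)}.
\]
The upper bound holds term by term. One clause changes $\ln\ZZ$ by at most $2\beta$, so $\ln\ZZ$ and $\ln Z$ are concentrated.

Assume the events of Lemma~\ref{l:moments}. By (b), the relation $R\ge1/2$ splits $\{\sX\ge1-\varsigma\}$ into classes. Let $B$ range over the classes that meet $\{\sX\ge1-\varsigma/2\}$. Let $Z_B$ be the partition function of $B$, and $G_B$ its Gibbs measure viewed on the vacant half-edges. By (b), (d), and Cauchy--Schwarz, $G_B$ is a valley with any point of $B$ as its center. For the same reason, assignments in classes $B'\ne\pm B$ have overlap at most $1/k$ in absolute value on the vacant half-edges.

Add a bounded number of variables and clauses, with total weight $w$. We claim that the new value of $\ZZ$ is
\begin{equation}\label{e:rep}
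(1+o(1))\sum_BZ_B^m\,G_B(w)^m\,.
\end{equation}
For $\sigma\in B$, assignments outside $B$ contribute to $Z(\sigma)$ a relative amount $O(2^{N(1-\varsigma/m)})$, which is exponentially small. So the terms with $\sigma$ in the classes $B$ give \eqref{e:rep}. The other terms have $\sX\le a=1-\varsigma/2$. By (a), they sum to $O(e^{-ypM}2^{N(1-a^2+2a\upsilon+\epsilon_k)})$. By (c), $\sum_BZ_B^m$ is larger than this by a factor at least $2^{N(\varsigma^2/16-\epsilon_k)}$. This proves the claim.

Define
\[
\mathcal D(y)=\liminf_{N\to\infty}\f{\E\ln\ZZ-m\,\E\ln Z}N\ge0\,.
\]
This is a continuous function of $y$, since the functions inside the limit are uniformly Lipschitz. If $\mathcal D(y)>0$, it is overwhelming that each class carries an exponentially small fraction of $\ZZ$. The remaining work is to prove:

\begin{ppn}\label{p:cavity}
If $\mathcal D(y)>0$, then $\liminf_NN^{-1}\E\ln\ZZ\ge\mathcal T(y)+k^2p\eta-C\tau\ve$.
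\end{ppn}

Assume $\mathcal D(y)>0$, and take $f=Q1$ from Proposition~\ref{p:valley}. Each monomial of $Q$ is a bounded collection of sites and clauses. Attach it to independent uniform vacant half-edges, and average $\ZZ$ over the attachment. Let $\tilde\ZZ$ be the sum of these averages, with the coefficients of $Q$. Then $\ln\tilde\ZZ=\ln\ZZ+O(1)$, and $\tilde\ZZ=(1+o(1))\sum_BZ_B^mf(G_B)$.

The terms of $\tilde\ZZ$ define a probability measure on triples consisting of a monomial, an attachment, and an assignment $\sigma$. To each triple we associate the Gibbs measure restricted to overlap at least $1/2$ with $\sigma$. We write $[\,\cdot\,]$ for the average over triples, and $\av\cdot$ for the average under this restricted measure. These definitions are symmetric in the variables.

Up to an error $o(1)$, the restricted measure is a valley $G$ supported on one class. By \eqref{e:rep}, adding a gadget multiplies $\tilde\ZZ$ by $[G(w)^m]$, and reweights $[\,\cdot\,]$ by $G(w)^m$. Two independent triples lie over classes $B'\ne\pm B$ with probability $1-o(1)$, and this remains true after any bounded reweighting. Exceptional instances are exponentially rare and $\ln\tilde\ZZ=O(N)$, so we ignore them below.

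\subsection{Concentration of the cavity increment}

\begin{lem}\label{l:variance}
Let $D$ be the degree of the last variable in $\GG(N+1,M_{N+1})$, and let $\GG$ be the instance left after deleting it with its clauses. Let $Y=\ln[G(w)^m]$ be computed in $\GG$ for the site $\sS_D$, and let $\E_w$ average over the arms of the site. Then
\[
\E\big(\ln\E_we^Y-\E_wY\big)\le2^{-1.7k}+o(1)\,.
\]
\end{lem}

\begin{proof}
\emph{A crude bound.} For two new sites with spins $s,s'$, write $Z_{ss'}=G(w_1^sw_2^{s'})$. Let $W$ be either $G(w)^m$ for one site, or $(Z_{ss'}Z_{tt'})^{m/2}$ for two sites. One more arm lowers $\ln[W]$ by at most $Cy$ times the probability that its signed values are all equal. This probability is taken under a measure on assignments whose weights on the classes are boundedly reweighted. Two assignments with overlap at most $1/k$ both have all signed values equal with probability at most $Cp^2$. So the second moment of the change is at most $Cy^2p^2$. Since $dy^2p^2\asymp k2^{-k}$, \eqref{e:bern} gives
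\begin{equation}\label{e:crude}
\ln\E_w\exp\big\{t(\ln[W]-\E_w\ln[W])\big\}\le Ct^2k2^{-k}\qquad(|t|\le c/y)\,.
\end{equation}
Using $e^x\le1+x+x^2$ for $x\le1$, and \eqref{e:crude} for the tail, we get
\begin{equation}\label{e:jensen}
\ln\E_we^Y-\E_wY\le\Var_wY+e^{-k^2}\,.
\end{equation}

\smallskip\noindent\emph{Two-site estimates.} Add two sites, each with at least $0.9d$ arms. Put $T_{ss'}=[Z_{ss'}^m]$, and let $T_*$ be the sum of $[(Z_{ss'}Z_{tt'})^{m/2}]$ over distinct pairs $(s,s')\ne(t,t')$. Compare the largest of the four $Z_{ss'}$ with the second largest. This shows that both $G(w)^m\av\iota$ and $|G(w)^m\av{ss'}-\sum ss'Z_{ss'}^m|$ are at most $C$ times the $m$th power of the second largest. Here $\iota$ refers to the first site. So in the enlarged instance
\[
\big|[\av{ss'}]\big|+[\av\iota]\le C\,\f{\big|\sum ss'\,T_{ss'}\big|+T_*}{\max T_{ss'}}\,.
\]
The four variables $\ln T_{ss'}$ have the same mean by symmetry. The proof of Lemma~\ref{l:arms}(c) gives $\E_wT_*\le C\varpi^{0.9d}\E_wT_{++}$. By \eqref{e:crude}, the right side therefore has second moment at most $Ck2^{-k}+C\varpi^{1.8d}\le C2^{-0.9k}$.

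Any two variables of an instance can be regarded as the last two added, and a degree below $0.9d$ has probability at most $e^{-cd}$. Let $R$ now denote the overlap on the vacant half-edges between replicas from two independent triples. Let $\iota_v$ indicate that two replicas from the same triple disagree at $v$. We conclude that, for every instance with $M=M_N+O(1)$,
\begin{equation}\label{e:overlaps}
\E[\av{R^2}]+\E\,\f1N\sum_v\f{n_v}{\bar n}\,[\av{\iota_v}]^2\le C2^{-0.9k}\,.
\end{equation}

\smallskip\noindent\emph{The variance.} Apply the Efron--Stein inequality to the arms of the last variable, and then average over which variable is last. Each clause is counted $k$ times, so
\[
\E\Var_wY\le d\,\E\Big(\ln\f{1-[\omega(\rho)]}{1-p\eta}\Big)^2+o(1)\,.
\]
Here $\rho=\av\psi$ for a uniformly random clause added to $\GG(N+1,M_{N+1}-1)$. Since $|\omega(\rho)-\eta\rho|\le Cy\rho(1-\rho)$, the right side is at most
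\[
Cdy^2\Big\{\E([\rho]-p)^2+\E[\rho(1-\rho)]^2\Big\}+o(1)\,.
\]
The first term in braces equals $\E[\av{\xi(R)}]\le Cp^2k^2\E[\av{R^2}]+o(1)$.

The second term involves two independent triples, with a pair of replicas from each. The clause must be violated by the first replica of each pair, and must meet both sets $S,S'$ on which the pairs disagree. Measure sets by their fraction of the vacant half-edges. Since $|R|\le1/k$, this event has probability at most $Cp^2(k|S\cap S'|+k^2|S||S'|)$. The averages of $|S\cap S'|$ and $|S||S'|$ are both bounded by the second term in \eqref{e:overlaps}. Altogether $\E\Var_wY\le Ck^32^{-1.9k}+o(1)$, and \eqref{e:jensen} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cavity}]
Let $D$ and $\GG$ be as in Lemma~\ref{l:variance}, and put $n=M_{N+1}-M_N$. Given $D$, up to a total variation error $O(1/N)$, the instance $\GG$ has the law of $\GG(N,M_{N+1}-D)$. Adding $\sS_D$ to it gives $\GG(N+1,M_{N+1})$, and adding $D-n$ clauses gives $\GG(N,M_N)$. The event $D<0.9d$ affects the expected increment of $\ln\tilde\ZZ$ by at most $Cde^{-cd}$.

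Use Lemma~\ref{l:variance} for the site and Jensen's inequality for the clauses. The expected increment of $\ln\tilde\ZZ$ from $N$ to $N+1$ is then at least
\[
\E\bigg(\ln\f{\sum_BZ_B^m\,(K_{\sS_D}f)(G_B)}{\sum_BZ_B^m\,(K_\sC^{D-n}f)(G_B)}\,;\ D\ge0.9d\bigg)-C2^{-1.7k}-o(1)\,.
\]
Apply Proposition~\ref{p:valley} to each $B$, and sum over $N$. We have $\E(d-D)\to k^3$, and the average value of $\alpha-n$ is $k^2$. Since $2^{-1.7k}\le\tau\ve$, the claim follows.
\end{proof}

\subsection{Proof of the comparison}

\begin{proof}[Proof of Proposition~\ref{p:compare}]
Lemma~\ref{l:interp} gives $\Delta(d)\ge0$. For the upper bounds we first find a value of $y$ at which $\mathcal D$ vanishes.

At $\upsilon=1-\varsigma/4$, Lemma~\ref{l:moments} and \eqref{e:rep} give $e^{ypM}\ZZ\ge2^{N(1+\upsilon^2-\epsilon_k)}$ and $e^{ypM}Z^m\le2^{N(2\upsilon+\epsilon_k)}$. So $\mathcal D>0$ there. At $\upsilon=1+\varsigma$, Lemma~\ref{l:moments}(a) gives $e^{ypM}\ZZ\le2^{N(2\upsilon+\epsilon_k)}$. On the other hand, $\mathcal T(y)+y\alpha p=(1+\upsilon^2)\ln2+\epsilon_k$ by Lemma~\ref{l:onersb}(a). So the conclusion of Proposition~\ref{p:cavity} fails at this value, and $\mathcal D=0$ there.

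Let $y$ be the first zero of $\mathcal D$ in the interval. By continuity, the conclusion of Proposition~\ref{p:cavity} holds at $y$. Along a subsequence we therefore have
\[
\f{m\,\E\ln Z}N\ge\mathcal T(y)+k^2p\eta-C\tau\ve-o(1)\,.
\]
Now fill the vacancies, using $k^2N+O(1)$ clauses. By Jensen's inequality each clause lowers $\E\ln Z$ by at most $\beta p$. Since $k^2p(y-\eta)\le\tau\ve$, we get $m\mathsf f(\beta)\ge\mathcal T(y)-C\tau\ve$.

Put $F(T)=-T\mathsf f(1/T)$ and $T=1/\beta$. As $\FF_0(y)\ge-y\ee_\circ$, the definition \eqref{e:T} and the estimates \eqref{e:scales} give
\[
\f{F(T)-\ee_\circ}{\sqrt\alpha}\le\min\{C\kappa_k,\Delta(d')\}+C\tau\kappa_k\,.
\]
It remains to pass to zero temperature. Let $y_*$ be the minimizer defining $\ee_\circ$, and put $T_1=m_0/y_*$, so that $T/T_1\le2\tau$. Lemmas~\ref{l:interp} and~\ref{l:onersb}(b), applied with $m=m_0$, give $F(T_1)\ge\ee_\circ-C\kappa_k\sqrt\alpha$. The function $F$ is concave, and $F(0+)=\ee_\star$. Hence
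\[
\Big(1-\f T{T_1}\Big)(\ee_\star-\ee_\circ)\le F(T)-\ee_\circ+\f T{T_1}\big(\ee_\circ-F(T_1)\big)\,.
\]
This gives $\Delta(d)\le\min\{C\kappa_k,\Delta(d')\}+C\tau\kappa_k$, which proves both claims.
\end{proof}

\end{document}
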